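# Truncated LSQR and the matrix-free complexity of nonlinear equations with clustered spectra

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider systems $F(x)=0$ with no more equations than unknowns, an $L$-Lipschitz Jacobian $J$ and initial residual at most $R$. The eigenvalues of $J(x)J(x)^T$ are assumed to lie, for all $x$, in a set $E$. This may be any finite union of compact intervals of length at least $LR$ with $0<\min E\le LR$. We show that, in exact arithmetic and unrestricted dimension, the worst-case number of function values and products with $J$ and $J^T$ needed to reach residual $\epsilon R$, for $\epsilon\le 1/2$, is within absolute constants of
$$\frac{\sqrt{LR/\min E}+\log(1/\epsilon)}{g_E(0)},$$
where $g_E$ is the Green function of $E$. The lower bound holds for all randomised methods, even those that know $E$, and for square systems it holds up to a polylogarithmic factor. The upper bound is attained for all such $E$ at once by a trust-region Gauss–Newton method that stops LSQR at the Steihaug–Toint point and knows neither $E$ nor $L$.

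**Keywords** Nonlinear equations · Trust-region · LSQR · Oracle complexity · Green function

**Mathematics Subject Classification** 65H10 · 65F10 · 65Y20 · 31A15

## 1 Introduction

### 1.1 Motivation

Let $F:\mathbb R^n\to\mathbb R^m$, with $m\le n$, have Jacobian $J$, and write $\|\cdot\|$ for the Euclidean and spectral norms. We wish to make $\|F(x)\|$ small when $J$ is available only through products $Jv$ and $J^Tu$. A standard approach [10] takes its steps from the subproblem
$$\underset{s\in\mathbb R^n}{\text{minimize}}\ \|F(x_k)+J(x_k)s\|\quad\text{subject to}\quad\|s\|\le\Delta_k. \tag{1.1}$$
Lukšan [8], following Steihaug [17] and Toint [19], applied LSQR [13] to (1.1) and stopped on reaching the boundary. Cartis, Gould and Toint [2] developed accurate solvers for (1.1) and for two regularised alternatives, partly with worst-case complexity in mind. For (1.1) they nevertheless advised stopping at the boundary, and they noted that a good preconditioner is one that clusters the singular values. They left the performance on nonlinear problems to later work. We ask how many products the nonlinear problem requires, given where the singular values lie, and whether any method can do better than the one they recommend.

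Three lines of earlier work bear on this. The first counts outer iterations. If $J$ is $L$-Lipschitz, its singular values are at least $\mu$, and the initial residual is at most $R$, then $O(h)$ steps, where $h=LR/\mu^2$, reach the region of quadratic convergence [11, 14]. Yudin and Gasnikov [21] give lower bounds on the number of linearisations. These counts do not charge for the linear algebra.

The second line counts products in terms of a bound $\kappa\mu$ on $\|J\|$. Drusvyatskiy and Paquette [7] and Marumo, Okuno and Takeda [9] solve regularised subproblems by accelerated gradient methods. For $1\le h\le\kappa^2$, the bound in [9] shows that $O(\kappa\sqrt h\log(1+\kappa^2/h))$ products halve the residual. Such bounds gain nothing from clustering.

The third line treats linear systems. There even randomised methods need of order $\kappa\log(1/\epsilon)$ products [5]. For clustered spectra, the asymptotic rate of a Krylov method is given by a Green function [6], but the corresponding finite-step bounds, such as those in [4], carry a factor that depends on the set. This matters for (1.1), because a truncated iteration stops long before its asymptotic rate is seen.

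### 1.2 The problem

Fix $L,R>0$ and put $\lambda=LR$. Throughout, we assume that
$$E\text{ is a finite union of disjoint compact intervals, each of length at least }\lambda,\qquad 0<\mu^2:=\min E\le\lambda. \tag{1.2}$$
Let $\mathcal F$ be the class of differentiable maps $F:\mathbb R^n\to\mathbb R^m$, for all $m\le n$, such that $\|F(0)\|\le R$, $J$ is $L$-Lipschitz, and the eigenvalues of $J(x)J(x)^T$ lie in $E$ for every $x$.

Where $\|F\|\le R$, the number $\lambda$ bounds the term $\sum_iF_i\nabla^2F_i$ that the Gauss–Newton model neglects. Thus (1.2) says that eigenvalues are not located more finely than the model error. Every $F$ whose Jacobian is bounded, Lipschitz and uniformly of full row rank belongs to such a class: increase $L$ if necessary, and add $[0,\lambda]$ to the closure of the set of its eigenvalues.

A *query* $(x,v,u)$ is answered by $F(x)$, $J(x)v$ and $J(x)^Tu$. A *method* chooses each query as a measurable function of the earlier answers and a random seed. It may know $E,L,R,m$ and $n$, and arithmetic is exact. It *solves* the problem within $T$ queries if one of its first $T$ query points satisfies $\|F(x)\|\le\epsilon R$.

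Let $g_E$ be the Green function of $\mathbb C\setminus E$ with pole at infinity, and define
$$h=\lambda/\mu^2,\qquad \kappa_E=1/g_E(0),\qquad \ell=\kappa_E/\sqrt h .$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. In particular, no constant depends on the number or position of the intervals.

**Theorem 1.1** *Assume (1.2), and let $0<\epsilon\le1/2$.*

*(i) Algorithm 3.1 solves every problem in $\mathcal F$ within $C\kappa_E\big(\sqrt h+\log(1/\epsilon)\big)$ queries.*

*(ii) If a method solves every problem in $\mathcal F$ within $T$ queries with probability at least $1/2$, then $T\ge c\kappa_E\big(\sqrt h+\log(1/\epsilon)\big)$.*

*(iii) If it does so for every problem in $\mathcal F$ with $m=n$, then $T\ge c\kappa_E\big(\sqrt h/\log^6(2h)+\log(1/\epsilon)\big)$.*

For one interval $E=[\mu^2,\kappa^2\mu^2]$, condition (1.2) reads $1\le h\le\kappa^2-1$, and $\kappa_E\asymp\kappa$. For two intervals of length $\lambda$, we have $\kappa_E\asymp\sqrt h$ however far apart they are (Sect. 2.1). Bounds based on the condition number can therefore be too large by an arbitrary factor.

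Replacing $F(x)$ by $aF(bx)$ multiplies $R$, $L$ and $E$ by $a$, $ab^2$ and $a^2b^2$, and leaves $h$ and $\kappa_E$ unchanged. We may thus give $\mu$ and $L$ any convenient values.

### 1.3 Organisation

Section 2 shows that $\kappa_E$ governs polynomial approximation on $E$ already at degree $\ell$. Parts (i), (ii) and (iii) of the theorem are proved in Sects. 3, 4 and 5. Section 6 contains comments, and the appendix contains a lemma on random matrices.

## 2 Approximating on a union of intervals

### 2.1 The Green function

We use standard potential theory [15]. If $X\subset[0,\infty)$ is a finite union of nondegenerate compact intervals, with equilibrium measure $\omega_X$, then
$$g_X(z)=\int\log|z-t|\,d\omega_X(t)-\log\operatorname{cap}X .$$
This function is continuous and subharmonic, vanishes on $X$, and is positive and harmonic elsewhere. It decreases when $X$ grows. It is even in $\operatorname{Im}z$ and increases with $|\operatorname{Im}z|$.

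Let $\rho$ be the distance in the upper half-plane for the metric $|dz|/\operatorname{Im}z$. Harnack's inequality states that $|\log u(z)-\log u(z')|\le\rho(z,z')$ for every positive harmonic $u$ there. We also have
$$\rho(x+\mathrm iy,\mathrm i)\le\log(1/y)+2\log(1+|x|)\qquad(0<y\le1). \tag{2.1}$$

**Lemma 2.1** *Suppose that the components of $X$ have length at least $1/2$. If $x\in X$ and $|z-x|\le1$, then*
$$g_X(z)\le C(1+x)^2|z-x|^{1/2}g_X(\mathrm i).$$

*Proof* By (2.1), $g_X(z)\le g_X(\operatorname{Re}z+\mathrm i)\le(2+x)^2g_X(\mathrm i)$. This suffices if $|z-x|\ge1/4$. Otherwise, note that $X$ contains a radius of the disc $|z-x|\le1/4$. In the disc slit along this radius, the harmonic measure of the circle at $z$ is at most $C|z-x|^{1/2}$, as a square-root map onto a half-disc shows. Since $g_X$ vanishes on the slit, the maximum principle gives the result. □

**Lemma 2.2** *Let $\lambda=1$ and $\gamma=g_E(\mathrm i)$. Then $\gamma\asymp g_E(-1)\asymp1/\ell$, and $\ell\ge c$.*

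*Proof* Harnack's inequality in $\mathbb C\setminus[0,\infty)$ gives $\gamma\asymp g_E(-1)$. Lemma 2.1, with $x=\mu^2$ and $z=0$, gives $g_E(0)\le C\mu\gamma$. The function $z\mapsto g_E(\mu^2+z^2)$ is positive and harmonic in the upper half-plane. Comparing its values at $\mathrm i\mu$ and $\mathrm i\sqrt{1+\mu^2}$ gives $g_E(0)\ge\mu g_E(-1)/\sqrt2$. As $\mu=1/\sqrt h$, we obtain $\gamma\asymp1/\ell$. Finally, $E$ contains $[\mu^2,\mu^2+1]$, and so $\gamma\le C$. □

If $E$ consists of two intervals of length one, each carries half of $\omega_E$. Then $g_E(-1)\ge\int\log(1+1/t)\,d\omega_E\ge\frac12\log\frac32$, and so $\ell\asymp1$, as claimed in Sect. 1.2.

### 2.2 A polynomial of low degree

Placing zeros at quantiles of the equilibrium measure is a classical device [16]. We show that the resulting error grows at most like a fixed power of the distance from the origin. It can then be cancelled by deleting ten zeros.

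**Lemma 2.3** *For every $\tau>0$ there is a polynomial $P$ with*
$$P(0)=1,\qquad \max_{t\in E}t|P(t)|\le\tau,\qquad\deg P\le C\big(\ell+\kappa_E\mu/\sqrt\tau\big).$$

*Proof* Scale so that $\lambda=1$, and write $g=g_E$, $\omega=\omega_E$ and $I=[\mu^2,\mu^2+1]\subset[0,2]$. In the interior of $I$, the density of $\omega$ is $\pi^{-1}\lim_{y\downarrow0}g(x+\mathrm iy)/y$. By (2.1), this is at least $\gamma/(9\pi)$. Hence $M=\lceil90\pi/\gamma\rceil$ satisfies $M\omega(I)\ge10$ and $M\gamma\le C$.

Choose $x_1<\dots<x_M$ in $E$ with $M\omega((-\infty,x_l])=l-\frac12$. Then $x_1,\dots,x_{10}\in I$. Let $p(z)=\prod_l(z-x_l)$ and
$$D(t)=\#\{l:x_l\le t\}-M\omega((-\infty,t]),$$
so that $|D|\le\frac12$ and $D$ has compact support. For $\operatorname{Im}z>0$, integration by parts gives
$$u(z):=\log|p(z)|-M\int\log|z-t|\,d\omega(t)=\operatorname{Re}\int\frac{D(t)}{z-t}\,dt .$$
Therefore $|\nabla u(z)|\le\pi/(2\operatorname{Im}z)$, and $|u(z)-u(\mathrm i)|\le\frac\pi2\rho(z,\mathrm i)$.

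Given $x\in E$, take $z=x+\mathrm i(1+x)^{-4}$. Then $\rho(z,\mathrm i)\le6\log(1+x)$, and Lemma 2.1 gives $Mg(z)\le CM\gamma\le C$. Thus
$$|p(z)|\le C(1+x)^{3\pi}|p(\mathrm i)|.$$
Now let $\tilde p(z)=\prod_{l>10}(z-x_l)$. For $l\le10$ we have $|z-x_l|\ge c(1+x)$ and $|\mathrm i-x_l|\le3$. Since the zeros are real and $3\pi-10<-\frac12$,
$$|\tilde p(x)|\le|\tilde p(z)|\le C(1+x)^{-1/2}|\tilde p(\mathrm i)|.$$
Moreover $M\omega([x_{l-1},x_l])=1$, and so
$$\log\frac{|\tilde p(\mathrm i)|}{|\tilde p(0)|}\le\sum_{l>10}\log\Big(1+\frac1{x_l}\Big)\le M\int\log\Big(1+\frac1t\Big)d\omega(t)\le Mg(-1)\le C.$$
Consequently $q(t)=t\,\tilde p(t)^2/\tilde p(0)^2$ has degree at most $C\ell$, satisfies $q(0)=0$ and $q'(0)=1$, and maps $E$ into $[0,C_0]$ for an absolute constant $C_0$.

Finally, let $T_j$ be the Chebyshev polynomial of degree $j=\lceil\sqrt{C_0/\tau}\rceil$, and define $P$ by
$$tP(t)=\frac{C_0}{2j^2}\Big(1-T_j\big(1-2q(t)/C_0\big)\Big).$$
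Then $P(0)=1$ and $0\le tP(t)\le\tau$ on $E$. Also $\deg P\le C\ell(1+\tau^{-1/2})$, which is the stated bound because $\ell=\kappa_E\mu$ when $\lambda=1$. □

### 2.3 A quadrature rule

The lower bounds need a converse. Their Jacobians will have eigenvalues that move with $x$, so we must leave a margin inside $E$. We let this margin shrink with the distance from the origin, in proportion to
$$w(t)=\lambda(1+t/\lambda)^{-4}.$$

**Lemma 2.4** *There are absolute constants $\theta\in(0,1/8]$ and $C_1$ with the following property. Let $k=\lceil\ell\rceil$ and $0\le\xi<\theta\lambda/16$. Then there are finitely many, and at least $k+1$, distinct nodes $t_j\ge\theta\lambda/16$ and nonzero weights $c_j$ such that*
$$[t_j-\theta w(t_j),\,t_j+\theta w(t_j)]\subset E,\qquad\sum_j|c_j|(1+t_j/\lambda)^4\le C_1,$$
*and $P(\xi)=\sum_jc_jP(t_j)$ whenever $\deg P\le k$.*

*Proof* Let $\lambda=1$, and let $X$ be the set of $t\ge0$ for which $[t-\theta w(t),t+\theta w(t)]\subset E$. The functions $t\pm\theta w(t)$ are increasing. Hence $X$ consists of one interval, of length at least $1/2$, in each component of $E$. Every $t\in X$ satisfies $t\ge\theta w(t)$, and so $t\ge\theta/16$.

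Each point of $E$ is within $\theta w(x)$ of some $x\in X$. By Lemma 2.1, $g_X\le C\sqrt\theta\,g_X(\mathrm i)$ on $E$. Fix $\theta$ so that $C\sqrt\theta\le1/2$. The difference $g_X-g_E$ is harmonic outside $E$, including at infinity, so the maximum principle gives $g_X(\mathrm i)\le2\gamma$. It follows that
$$kg_X(\xi)\le kg_X(\xi+\mathrm i)\le8k\gamma\le C.$$

Let $g_X(\cdot,-1)$ be the Green function with pole at $-1$. As $X\supset[\mu^2+\frac14,\mu^2+\frac34]$, we have $g_X(\xi,-1)\le C$. If $\deg P\le k$, then $\log|Pw|-kg_X-4g_X(\cdot,-1)$ is subharmonic and bounded above outside $X$. Therefore
$$|P(\xi)|\le C_1\max_{t\in X}|P(t)|w(t).$$
By duality in the space of such polynomials, evaluation at $\xi$ is $C_1$ times a finite convex combination of the functionals $P\mapsto\pm w(t)P(t)$, $t\in X$. This gives the nodes and weights. If there were at most $k$ nodes, some $P$ would vanish at all of them but not at $\xi$. □

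The next lemma describes the perturbations that the margin can absorb.

**Lemma 2.5** *Let $H\succeq0$ and $\tilde H$ be symmetric, and let $W=(I+H/\lambda)^2$. If $\|W(\tilde H-H)W\|\le\theta\lambda/2$, then every eigenvalue of $\tilde H$ is within $\frac\theta2w(t)$ of an eigenvalue $t$ of $H$.*

*Proof* The hypothesis gives $H-\frac\theta2w(H)\preceq\tilde H\preceq H+\frac\theta2w(H)$. Since $t\pm\frac\theta2w(t)$ are increasing, the result follows from Weyl's monotonicity theorem. □

## 3 Solving the equations with truncated LSQR

### 3.1 The method

Let $A$ have full row rank. The $i$th LSQR iterate $s^{(i)}$ minimises $\|As-b\|$ over the Krylov space $\mathcal K_i=\operatorname{span}\{(A^TA)^jA^Tb:0\le j<i\}$. Joining successive iterates gives a path from $0$ to $A^+b$, along which the norm increases and the residual decreases [17]. The Steihaug–Toint point is the point of the path with norm $\Delta$. Yuan's theorem [20], applied on the range of $A^T$, states that every point $s$ of the path satisfies
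$$\|b\|^2-\|As-b\|^2\ge\tfrac12\big(\|b\|^2-\|Ax-b\|^2\big)\quad\text{whenever }\|x\|\le\|s\|. \tag{3.1}$$
We write $F_k=F(x_k)$ and $J_k=J(x_k)$.

**Algorithm 3.1** Set $x_0=0$ and $\Delta_0=\infty$. For $k=0,1,\dots$, until $\|F_k\|\le\epsilon R$:

1. Apply LSQR with $A=J_k$ and $b=-F_k$. Stop at the first iterate whose norm is at least $\Delta_k$ or whose residual is at most $\frac12\|F_k\|$. Let $s_k$ be the Steihaug–Toint point if the norm is at least $\Delta_k$, and the iterate itself otherwise.
2. Call the step *successful* if
$$\|F_k\|-\|F(x_k+s_k)\|\ge\tfrac12\big(\|F_k\|-\|F_k+J_ks_k\|\big).$$
In that case set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\max(\Delta_k,2\|s_k\|)$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\frac12\|s_k\|$.

The algorithm stores a fixed number of vectors and needs no second pass.

### 3.2 The cost of one step

**Lemma 3.2** *Suppose that the eigenvalues of $AA^T$ lie in $E$, and that Step 1 returns $s$ after $j$ iterations. Let $\sigma=\mu\|s\|/\|b\|$. Then*
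$$\sigma\le1,\qquad\|b\|-\|As-b\|\ge\tfrac14\mu\|s\|,\qquad j\le C\big(\ell+\kappa_E\sqrt\sigma\big).$$

*Proof* We have $\|s\|\le\|A^+b\|\le\|b\|/\mu$, and so $\sigma\le1$. The point $\sigma A^+b$ has norm at most $\|s\|$ and residual $(1-\sigma)\|b\|$. By (3.1), $\|b\|^2-\|As-b\|^2\ge\frac12\sigma\|b\|^2$. Dividing by $\|b\|+\|As-b\|\le2\|b\|$ gives the second claim.

For the third, let $i=j-1$, so that $\|s^{(i)}\|\le\|s\|$ and $\|As^{(i)}-b\|>\frac12\|b\|$. Take $P$ from Lemma 2.3 with $\tau=\mu^2/(2\sigma)$, and suppose that $2\deg P<i$. Put $H=A^TA$ and $v=A^Tb$. Then $P(H)^2v\in\mathcal K_i$, while $v-Hs^{(i)}$ is orthogonal to $\mathcal K_i$. Since the eigenvalues of $H$ lie in $E\cup\{0\}$,
$$\|P(H)v\|^2=(P(H)v)^TP(H)Hs^{(i)}\le\|P(H)v\|\,\tau\|s\|.$$
Thus $\|P(H)v\|\le\frac12\mu\|b\|$. On the other hand, $P(H)v=A^TP(AA^T)b$, and $P(AA^T)b$ is the residual of a point of $\mathcal K_i$. Hence
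$$\|P(H)v\|\ge\mu\|As^{(i)}-b\|>\tfrac12\mu\|b\|.$$
This contradiction shows that $j\le2\deg P+1$. The claim follows from Lemma 2.3 and $\ell\ge c$. □

### 3.3 The total cost

*Proof of Theorem 1.1(i)* We have $\|F(x_k+s_k)-F_k-J_ks_k\|\le\frac L2\|s_k\|^2$. By Lemma 3.2, every step with $\|s_k\|\le\mu/(4L)$ is therefore successful, and so $\Delta_k\ge\mu/(8L)$ for all $k$. Each successful step reduces $\|F\|$ by at least $\mu\|s_k\|/8$.

Let $R_i=2^{-i}R$, and let phase $i$ consist of the iterations with $R_i/2<\|F_k\|\le R_i$. The successful steps of this phase have total length at most $8R_i/\mu$. During the phase, the quantity $\min(\Delta_k,R_i/\mu)$ is at least $\|s_k\|$. It rises by at most $\|s_k\|$ after a successful step, and falls by at least $\|s_k\|/2$ after an unsuccessful one. The unsuccessful steps thus have total length at most $18R_i/\mu$. With $\sigma_k=\mu\|s_k\|/\|F_k\|$, we obtain
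$$\sum_{\text{phase }i}\|s_k\|\le26R_i/\mu,\qquad\sum_{\text{phase }i}\sigma_k\le52 .$$

At most $208h2^{-i}$ steps of the phase can have length $\mu/(8L)$ or more. Any shorter step is interior and successful, so it multiplies $\|F\|$ by at most $3/4$. There are at most three of these. The phase therefore has $N_i\le208h2^{-i}+3$ iterations.

Each LSQR iteration needs at most two queries, and each outer iteration needs a bounded number more. By Lemma 3.2 and the Cauchy–Schwarz inequality, phase $i$ costs at most $C(\ell N_i+\kappa_E\sqrt{N_i})$ queries. Summing over $0\le i<\log_2(1/\epsilon)$, and using $\ell h=\kappa_E\sqrt h$ and $\ell\le\kappa_E$, completes the proof. □

## 4 Bounding the cost of any method

We use a chain of hidden random directions, as do Carmon, Duchi, Hinder and Sidford [1]. The idea of delaying each link by a linear operator comes from lower bounds for distributed optimisation [18]. Here the delay is produced by the quadrature rule of Lemma 2.4, and the Jacobian must have its spectrum in $E$ at every point.

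### 4.1 Random instances

Let $K=U\Sigma V^T$ have $n$ columns, where $U$ and $V$ are independent Haar orthogonal matrices and $\Sigma$ is rectangular diagonal with entries from a fixed finite set. Both dimensions tend to infinity while all other parameters stay fixed. *Bounded* means bounded independently of the dimensions, and *with high probability* means with probability tending to one.

We use two settings:

- $e=0$, with $H=K^TK$ and $G=I$;
- $e=1$, with $H=KK^T$ and $G=K^T$.

We assume that the eigenvalue distributions of $K^TK$ and $KK^T$ converge, and that each limit has at least $k+1$ positive atoms. Let $\nu$ be the limit for $H$, and let $\psi$ be a polynomial such that
$$\int\psi(t)\,t^j\,d\nu(t)=0\qquad(e\le j\le k). \tag{4.1}$$
Let $Q=(q_1,\dots,q_N)$ have uniformly random orthonormal columns in the space on which $H$ acts, independently of $K$. By concentration on the sphere, for each fixed function $f$,
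$$Q^Tf(H)Q\to\Big(\int f\,d\nu\Big)I\quad\text{in probability.} \tag{4.2}$$
To each $x\in\mathbb R^n$ we attach the coordinates
$$z_i=x^TGq_i,\qquad\zeta_i=x^TG\psi(H)q_i .$$
Lemma A.1 says that, for $k$ products after learning $q_i$, a method can find only bounded points at which $\zeta_i$ is negligible.

Our probability estimates hold for arbitrary sequences of deterministic methods. They are therefore uniform over methods, and may be averaged over a random seed. If a random instance lies in $\mathcal F$ and defeats a method, both with high probability, then the method succeeds with probability less than $1/2$ on some fixed member of $\mathcal F$.

### 4.2 Linear systems

We begin with the logarithmic term, which for a single interval is known [5].

**Lemma 4.1** *Under the hypothesis of Theorem 1.1(ii) or (iii), $T\ge\frac13\kappa_E\log(1/\epsilon)$.*

*Proof* Let $k=\lceil\kappa_E\log(1/\epsilon)\rceil-1$. The Bernstein–Walsh inequality states that $|P(0)|\le\exp(kg_E(0))\max_E|P|$ for $\deg P\le k$. By the duality argument of Lemma 2.4, there are at least $k+1$ nodes $t_j\in E$ and nonzero weights with $P(0)=\sum c_jP(t_j)$ and $Z:=\sum|c_j|<1/\epsilon$.

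Take $K$ square, $e=1$, $\nu=Z^{-1}\sum|c_j|\delta_{t_j}$ and $\psi(t_j)=\operatorname{sign}c_j$. Then (4.1) holds, $\int\psi\,d\nu=1/Z$, and $F(x)=Kx-Rq_1$ belongs to $\mathcal F$.

A query costs three products with $K$ or $K^T$, and a point that solves the problem has norm at most $2R/\mu$. If $3(T-1)\le k$, Lemma A.1 and (4.2) show that each of the first $T$ points in this ball satisfies
$$\|F(x)\|\ge|q_1^T\psi(H)F(x)|=R/Z+o(1)>\epsilon R$$
with high probability. Hence $3(T-1)\ge k+1$. □

This proves parts (ii) and (iii) when $h$ is below any absolute constant. From now on we assume that $h$ is large, and we set $k=\lceil\ell\rceil$.

### 4.3 Chains

We first dispose of very large query points, by a variant of the soft projection in [1].

**Lemma 4.2** *Suppose that $\|F(0)\|\le R$, that $J$ is $L/3$-Lipschitz, that $\|F(y)-J(y)y\|\le D$ for all $y$, and that the eigenvalues of $JJ^T$ lie in a compact subset $E_0$ of the interior of $E$. Define*
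$$\sigma(x)=\sqrt{1+\delta^2\|x\|^2},\qquad y=x/\sigma(x),\qquad F_\delta(x)=\sigma(x)F(y).$$
*For some $\delta>0$ depending only on $D,L,E$ and $E_0$, we have $F_\delta\in\mathcal F$. Moreover $\|y\|\le1/\delta$, $\|F_\delta(x)\|\ge\|F(y)\|$, and a query to $F_\delta$ at $x$ can be answered by one query to $F$ at $y$.*

*Proof* Differentiation gives
$$J_\delta(x)=J(y)+\delta^2\big(F(y)-J(y)y\big)y^T .$$
Thus the query $(y,\,v-\delta^2(y^Tv)y,\,u)$ determines the answer to $(x,v,u)$, and $\|J_\delta(x)-J(y)\|\le\delta D$. The map $x\mapsto y$ is $1$-Lipschitz, and $F(y)-J(y)y$ is $L/(3\delta)$-Lipschitz for $\|y\|\le1/\delta$. Hence $J_\delta$ has Lipschitz constant at most $2L/3+\delta^2D$. Any sufficiently small $\delta$ will do. □

Fix $\beta>0$. We say that $x$ has *level* $i$ if $|\zeta_l|<\beta$ for all $l\ge i$ and $|z_l|<\beta$ for all $l>i$. These points form an open set, which grows with $i$.

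**Lemma 4.3** *Suppose that, for each $i\le N$, $F$ agrees at all points of level $i$ with a differentiable map $F^{(i)}$. Suppose also that a query to $F^{(i)}$ can be answered with three products with $K$ or $K^T$, given $q_l$ and $Gq_l$ for $l\le i$ and $G\psi(H)q_l$ for $l<i$. If a method always queries in a ball of fixed radius, then with high probability its first $N\lceil k/3\rceil$ query points have level $N$.*

*Proof* Divide the queries into $N$ rounds of length $\lceil k/3\rceil$, and consider the modified run in which round $i$ is answered by $F^{(i)}$. Before round $i$, compute $G\psi(H)q_{i-1}$ if $i>1$, using a bounded number of products. Then disclose $q_i$ and compute $Gq_i$.

Each point of round $i$ is chosen at most $1+3(\lceil k/3\rceil-1)\le k$ products after the disclosure. At this point $\zeta_i\to0$ in probability, by Lemma A.1. The point depends only on $K$ and $q_1,\dots,q_i$, so $z_l$ and $\zeta_l$ also tend to zero for $l>i$. With high probability, therefore, every point of every round $i$ has level $i$. On this event the modified run coincides with the true one. □

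Both constructions below are built from the ramp $\chi$, defined by $\chi(0)=0$ and $\chi'(t)=\min(1,t_+)$, where $t_+=\max(t,0)$. It satisfies
$$t_+-\tfrac12\le\chi(t)\le t_+,\qquad\chi(t)-\chi(1-t)=t-\tfrac12 .$$
From it we form the switch
$$S(t,b)=\chi\big(b-1+\chi(t)-\chi(t-3)\big)-\chi(-b-1).$$
The gradient of $S$ is Lipschitz, its partial derivatives $S_t$ and $S_b$ lie in $[0,1]$, and
$$S=0\ \text{ if }t\le0\text{ and }|b|\le1,\qquad S=b+\tfrac32\ \text{ if }t\ge4,\qquad S\le b_++2\ \text{ always.} \tag{4.3}$$
Since $\chi(t)-t\chi'(t)$ is bounded, the chain rule shows that $f(u)-f'(u)u$ is bounded for every map $f$ composed of affine maps and ramps. This supplies the constant $D$ of Lemma 4.2 in both constructions.

### 4.4 Under-determined systems

For $N\ge2$, let
$$\phi(z,\zeta)=z_1+\sum_{i=1}^{N-1}\big[S(\zeta_i-1,z_{i+1})-\chi(\zeta_i-5)\big].$$
Its partial derivatives lie in $[-1,1]$. Its gradient is $C$-Lipschitz, because the summands involve disjoint variables. Let $i$ be the first index below $N$ with $\zeta_i<5$, or $i=N$ if there is none. Then $\partial\phi/\partial z_i=1$ and $\partial\phi/\partial\zeta_i\ge0$, so that
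$$\|\phi_z+\phi_\zeta\|\ge1\quad\text{everywhere.} \tag{4.4}$$
From (4.3) and $\chi(t-5)\ge t_+-6$, we also obtain
$$\phi\le8N+\|z-\zeta\|_1\quad\text{if }\zeta_N\le1. \tag{4.5}$$

*Proof of Theorem 1.1(ii)* Apply Lemma 2.4 with $\xi=0$. Take $e=0$ and $K$ of full row rank, with
$$\nu=Z^{-1}\Big(\delta_0+\sum_j|c_j|\delta_{t_j}\Big),\qquad\psi(0)=1,\qquad\psi(t_j)=-\operatorname{sign}c_j,$$
where $Z=1+\sum|c_j|\le1+C_1$. Then (4.1) holds. Define
$$F(x)=\big(\phi(z,\zeta)-R,\ Kx\big),$$
so that $\|F(0)\|=R$. The first row of $J$ is $p^T$, where $p=Q\phi_z+\psi(H)Q\phi_\zeta$.

Let $\Pi$ be the projector onto $\ker K$, and let $W=(I+H/\lambda)^2$. By (4.2), (4.4) and Lemma 2.4, with high probability
$$\|\Pi p\|=\|\Pi Q(\phi_z+\phi_\zeta)\|\ge c,\qquad\|p\|\le\|Wp\|\le C\sqrt N \tag{4.6}$$
for all $x$. We work on this event and suppose that $N\le\lambda$.

Let $v=J^T(\alpha,u)=\alpha p+K^Tu$. Applying $\Pi$ gives $|\alpha|\le C\|v\|$. Since $t_j\ge\theta\lambda/16$, it follows that
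$$\|u\|\le C\lambda^{-1/2}\|K^Tu\|\le C\lambda^{-1/2}(1+\sqrt N)\|v\|\le C\|v\|.$$
Hence there are absolute constants $\mu_0$ and $L_0$ such that $\sigma_{\min}(J)\ge2\mu_0$ and $J$ is $L_0/3$-Lipschitz. These constants do not depend on how the class is scaled. We may therefore assume that $\mu=\mu_0$ and $L=L_0$, so that $\lambda=\mu_0^2h$ and $R=\lambda/L_0$. Take $N=\lfloor c_0\lambda\rfloor$, with $c_0$ a small absolute constant.

We have $J^TJ=H+pp^T$, and $\|Wp\|^2\le\theta\lambda/2$ by (4.6). By Lemma 2.5, the eigenvalues of $JJ^T$ lie in $[4\mu^2,\theta\lambda/2]$ or within $\frac\theta2w(t_j)$ of a node $t_j$. This is a compact subset of the interior of $E$, so Lemma 4.2 applies.

Take $\beta=1$. At a point of level $i$, the summands of $\phi$ with index at least $i$ vanish. Deleting them defines a map $F^{(i)}$ as required by Lemma 4.3. Finally, $z-\zeta=Q^T(I-\psi(H))x$ and $\psi(0)=1$, and so
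$$\|z-\zeta\|_1\le C\sqrt{N/\lambda}\,\|Kx\|\le\tfrac14\|F(x)\|.$$
For small $c_0$ we also have $8N\le R/4$. At a point of level $N$, (4.5) then gives
$$\|F\|\ge R-\phi\ge\tfrac34R-\tfrac14\|F\|,$$
and hence $\|F\|>R/2$. By Lemmas 4.2 and 4.3,
$$T>N\lceil k/3\rceil\ge ch\ell=c\kappa_E\sqrt h .$$
Together with Lemma 4.1, this proves the result. □

## 5 Bounding the cost for square systems

For square systems, the scalar function $\phi$ must be replaced by an invertible map with a similar chain structure. We build one from planar maps arranged in a binary tree.

### 5.1 An invertible chain

**Lemma 5.1** *Let $N=2^d$ with $d\ge1$. There is a map $\Phi:\mathbb R^N\times\mathbb R^N\to\mathbb R^N$ of $(z,\eta)$, composed of affine maps and ramps, with $\Phi(0,0)=0$ and the following properties.*

*(a) If $z_N-\eta_N\le1$, then $\Phi_1\le9N+\|\eta\|_1$.*

*(b) Let $1\le i\le N$. On the set where $z_l-\eta_l\le1$ for $l\ge i$ and $|z_l|\le1/d^2$ for $l>i$, we have $\Phi_l=z_l$ for $l>i$. On this set, $\Phi_1,\dots,\Phi_i$ agree with fixed $C^1$ functions of $z_1,\dots,z_i,\eta_1,\dots,\eta_{i-1}$.*

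*(c) Everywhere, $\sigma_{\min}(\Phi_z)\ge c/\sqrt d$ and $\|\Phi'\|\le Cd\sqrt N$, and $\Phi'$ is $Cd^5$-Lipschitz.*

*Proof* Take the complete binary tree with leaves $1,\dots,N$ from left to right, and identify each vertex with the set of leaves below it. A vertex $v$ of height $j$ receives the threshold
$$B_v=2^j(2+7j/d)+\sum_{i\in v}\chi(\eta_i)$$
and a value $a_v$, where $a_i=z_i$ at the leaves. For an internal vertex $v$ of height $j$, let $a$ and $b$ be the values of its left and right children, and let $B$ be the threshold of the left child. Put $s=2^j/d^2$ and $t=(a-B)/(ds)$, and define
$$a_v=a+sS(t,b/s)-ds\,\chi(t-4),\qquad y_v=b-d^2s\,\chi(t-4).$$
Label $v$ by the first leaf of its right child, so that each of $2,\dots,N$ occurs once as a label. Let $\Phi_1$ be the value of the root, and let $\Phi_l=y_v$ for the vertex $v$ with label $l$.

(a) We claim that $a_v\le B_v$ whenever the last leaf $i$ of $v$ satisfies $z_i-\eta_i\le1$. For a leaf, this follows from $\eta_i\le\chi(\eta_i)+\frac12$. For an internal vertex, (4.3) gives $a_v\le B+7ds+b_+$. Since $B_v$ is the sum of $7ds$ and the two positive thresholds of its children, the claim follows by induction. At the root it gives (a).

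(b) Let $v$ have label $l>i$. The last leaf of its left child is $l-1\ge i$, so $t\le0$ by the claim. By induction on the height, $b=z_l$. Thus $|b|\le s$, and (4.3) gives $a_v=a$ and $y_v=z_l$. Once every such vertex is replaced by the rule $a_v=a$, the other outputs involve only the stated variables. The case $i=1$ shows that $\Phi(0,0)=0$.

(c) Let dots denote derivatives along a line with unit direction $(\dot z,\dot\eta)$. With $p=\chi'(t-4)$ and $\alpha=1+S_t/d-p\in[0,1+1/d]$, we have
$$\dot a_v=\alpha\dot a+(1-\alpha)\dot B+S_b\dot b,\qquad\dot y_v=\dot b-dp(\dot a-\dot B). \tag{5.1}$$

First let $\dot\eta=0$. The inverse of the map $(\dot a,\dot b)\mapsto(\dot a_v,\dot y_v)$ is
$$\begin{pmatrix}1/\alpha&-S_b/\alpha\\0&1\end{pmatrix}\ \text{ if }t\le4,\qquad\frac1{1-p+dp}\begin{pmatrix}1&-1\\dp&1-p\end{pmatrix}\ \text{ if }t\ge4,$$
where $\alpha\ge1$ in the first case. In both cases the two columns have norms at most $1+1/d$ and $\sqrt2$. Let $A_j$ and $Y_j$ be the Euclidean norms of $(\dot a_v)$ and $(\dot y_v)$ over the vertices of height $j$. Then $A_{j-1}\le(1+1/d)A_j+\sqrt2\,Y_j$, and so
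$$\|\dot z\|=A_0\le3\Big(A_d+\sqrt2\sum_jY_j\Big)\le C\sqrt d\,\|\dot\Phi\|.$$

For a general direction, put
$$M_v=\sum_{i\in v}(|\dot z_i|+|\dot\eta_i|),\qquad D_v=\sum_{i\in v}(\dot z_i^2+\dot\eta_i^2).$$
At height $j$, the $D_v$ sum to one and $M_v^2\le2^{j+1}D_v$. We have $|\dot B_v|\le M_v$ and $|\alpha|+|1-\alpha|\le1+2/d$. Induction in (5.1) gives $|\dot a_v|\le(1+2/d)^jM_v\le8M_v$, and then $|\dot y_v|\le CdM_v$. Hence $\|\dot\Phi\|\le Cd\sqrt N$.

The coefficients $\alpha$, $S_b$ and $p$ are Lipschitz functions of $(t,b/s)$, so almost everywhere on the line their derivatives are at most $CM_v/s$ in size. Also $|\ddot B_v|\le D_v$ and $M_v^2/s\le2d^2D_v$. Differentiating (5.1) gives $|\ddot a_v|\le\gamma_jD_v$, where $\gamma_0=1$ and
$$\gamma_j=(1+2/d)\gamma_{j-1}+Cd^2\le Cd^3.$$
It then gives $|\ddot y_v|\le Cd^4D_v$. Summing over the vertices, $\|\ddot\Phi\|\le Cd^5$. For every unit vector $u$, the function $u^T\Phi$ is thus both semiconvex and semiconcave with constant $Cd^5$, so its gradient is $Cd^5$-Lipschitz. □

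### 5.2 The hard instance

*Proof of Theorem 1.1(iii)* Suppose for now that $d^3N/\lambda$ is below a small absolute constant. Then $1<\theta\lambda/16$, and we may apply Lemma 2.4 with $\xi=1$. Take $K$ square and $e=1$, with
$$\nu=Z^{-1}\Big(\delta_1+\sum_j\frac{|c_j|}{t_j}\delta_{t_j}\Big),\qquad\psi(1)=1,\qquad\psi(t_j)=-\operatorname{sign}c_j,$$
where $Z\ge1$ normalises $\nu$. Then (4.1) holds. Put $\hat Q=(I-\psi(H))Q$, and define
$$\Psi(y)=y+Q\big(\Phi(Q^Ty,\hat Q^Ty)-Q^Ty\big),\qquad F(x)=\Psi(Kx)-Rq_1 .$$
For $y=Kx$, the arguments of $\Phi$ are $z$ and $\eta=z-\zeta$. Also $\|F(0)\|=R$.

Let $W=(I+K^TK/\lambda)^2$. By (4.2) and Lemma 2.4, with high probability
$$\|\hat Q\|\le C\lambda^{-1/2},\qquad\|Q^TKW\|+\|\hat Q^TKW\|\le C. \tag{5.2}$$
We work on this event. In
$$\Psi'=(I-QQ^T)+Q\Phi_zQ^T+Q\Phi_\eta\hat Q^T,$$
the last term has norm at most $Cd\sqrt{N/\lambda}$. Lemma 5.1(c) therefore gives $\sigma_{\min}(\Psi')\ge c/\sqrt d$. Since $\sigma_{\min}(K)=1$, and the map $x\mapsto(z,\eta)$ has norm at most $C$, there are absolute constants $\mu_0$ and $L_0$ such that $\sigma_{\min}(J)\ge2\mu_0/\sqrt d$ and $J$ is $L_0d^5/3$-Lipschitz.

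Now let $d$ be the largest integer with $2^dd^6\le c_0h$, where $c_0$ is a small absolute constant. Scale the class so that $\mu=\mu_0/\sqrt d$ and $L=L_0d^5$. Then
$$\lambda=\mu_0^2h/d,\qquad R=\mu_0^2h/(L_0d^6),\qquad N\ge ch/\log^6(2h).$$
Both $d^3N/\lambda$ and $N/R$ are at most $Cc_0$, which justifies our provisional assumption.

To locate the spectrum, write $J=K+QM$, where $M=(\Phi_z-I)Q^TK+\Phi_\eta\hat Q^TK$. Then
$$J^TJ-K^TK=K^TQM+M^TQ^TK+M^TM,$$
and (5.2) gives $\|W(J^TJ-K^TK)W\|\le Cd^2N\le\theta\lambda/2$. By Lemma 2.5, the eigenvalues of $JJ^T$ lie in $[4\mu^2,1+\theta\lambda/2]$ or within $\frac\theta2w(t_j)$ of a node $t_j$. Thus Lemma 4.2 applies. Lemma 5.1(b) supplies the maps $F^{(i)}$ of Lemma 4.3, with $\beta=1/d^2$.

It remains to show that $\|F(x)\|>R/2$ at every point of level $N$. By Hadamard's theorem [12, Theorem 5.3.10], a $C^1$ map of $\mathbb R^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. Hence $\Psi^{-1}$ is $C\sqrt d$-Lipschitz, and $\Psi(0)=0$. If $\|F(x)\|\le R/2$, it follows that $\|Kx\|\le C\sqrt d\,R$, and so
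$$\|\eta\|_1\le C\sqrt{dN/\lambda}\,R\le R/8 .$$
As $9N\le R/8$, Lemma 5.1(a) gives $q_1^TF(x)=\Phi_1-R\le-\frac34R$, a contradiction. Therefore
$$T>N\lceil k/3\rceil\ge c\kappa_E\sqrt h/\log^6(2h),$$
and Lemma 4.1 completes the proof. □

## 6 Comments and conclusions

For every set satisfying (1.2), the worst-case cost depends on the spectrum only through $\min E$ and $g_E(0)$, and one method attains it without being told either. This supports the advice in [2] to stop at the Steihaug–Toint point. On these classes, no other subproblem solver, regularisation, reuse of Krylov spaces or randomisation can lower the worst-case number of queries by more than an absolute factor.

Lemma 2.3 also has a consequence for linear systems. Suppose that every component of $E$ is at least as long as $\min E$. Taking $\tau=\mu^2/2$ and powers of $P$ shows that LSQR reduces the residual by a factor $\epsilon\le1/2$ within $C\log(1/\epsilon)/g_E(0)$ iterations. There is no start-up cost depending on the number of clusters.

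The result has limits. The constant obtained in Lemma 2.3 is very large, and we have not tried to reduce it. The lower bounds need high dimension, and smaller costs are possible when $m$ or $n$ is small. We have not treated rounding errors or over-determined fitting problems. If $E$ has intervals shorter than $\lambda$, part (i) applies after they are lengthened, but we claim no matching lower bound for the original set. Finally, we do not know whether the factor $\log^6(2h)$ in part (iii) can be removed.

## Appendix A

The following lemma adapts the reduction of adaptive methods to block Krylov methods due to Chewi et al. [3]; see also [5]. We need a version in which one vector is disclosed late, and so we give a proof.

**Lemma A.1** *In the setting of Sect. 4.1, consider a deterministic procedure that knows $q_1,\dots,q_{i-1}$ and makes a bounded number of products with $K$ or $K^T$. It is then given $q_i$, makes at most $k$ further products, and returns a bounded $x\in\mathbb R^n$. Then $x^TG\psi(H)q_i\to0$ in probability.*

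*Proof* Work in the direct sum of the codomain and domain of $K$, and call a vector *pure* if it lies in one summand. Write
$$\begin{pmatrix}0&K\\K^T&0\end{pmatrix}=O\Lambda O^T,\qquad O=\begin{pmatrix}U&0\\0&V\end{pmatrix},\qquad\Lambda=\begin{pmatrix}0&\Sigma\\\Sigma^T&0\end{pmatrix}.$$
Each product applies this matrix to a pure vector, and $G\psi(H)q_i=O\psi(\Lambda^2)\Lambda^eO^Tq_i$.

We reveal values of $O$ and $O^T$ at pure vectors, each chosen from the information already revealed. By invariance of Haar measure, $O$ remains conditionally uniform among the block-diagonal orthogonal matrices that take the revealed values. All subspaces below are spanned by pure vectors.

For each vector $v$ multiplied before $q_i$ arrives, reveal $O^Tv$, and reveal $O$ on the span of all $\Lambda^jO^Tv$. Since $\Lambda$ has a bounded number of distinct eigenvalues, $O$ is then known on a $\Lambda$-invariant subspace $\mathcal W$ of bounded dimension. The projection of $q_i$ on $O\mathcal W$ tends to zero in probability. Let $v_0$ be the normalised remainder, reveal $w_0=O^Tv_0$, and put $\mathcal Z_0=\mathcal W+\operatorname{span}\{w_0\}$.

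We may assume that exactly $k$ further products are made, with vectors $u_1,\dots,u_k$, and we set $u_{k+1}=x$. For $s=1,\dots,k+1$, choose a pure unit vector $v_s\perp O\mathcal Z_{s-1}$ such that $u_s\in O\mathcal Z_{s-1}+\operatorname{span}\{v_s\}$. Reveal $w_s=O^Tv_s$, put
$$\mathcal Y_s=\mathcal Z_{s-1}+\operatorname{span}\{w_s\},\qquad\mathcal Z_s=\mathcal Y_s+\Lambda\mathcal Y_s,$$
and reveal $O$ on $\mathcal Z_s$. This determines the product with $u_s$. At the end,
$$O^Tx\in\mathcal Y_{k+1}\subset\mathcal W\oplus\operatorname{span}\{\Lambda^jw_s:0\le j\le k,\ 0\le s\le k+1\}. \tag{A.1}$$

Given the past, each $w_s$ is uniform on the unit sphere of a subspace of bounded codimension in one summand, and it is orthogonal to $\mathcal W$. For each fixed polynomial $p$, therefore,
$$w_r^Tp(\Lambda)w_s\to0\quad(r\ne s),\qquad w_s^Tp(\Lambda)w_s-\int\frac{p(\sqrt t)+p(-\sqrt t)}2\,d\nu_s(t)\to0$$
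in probability. Here $\nu_s$ is the limiting eigenvalue distribution for the summand that contains $w_s$, and $\nu_0=\nu$.

Each $\nu_s$ has at least $k+1$ positive atoms. With high probability, the Gram matrix of the vectors $\Lambda^jw_s$ in (A.1) thus has a bounded inverse. The vector $\psi(\Lambda^2)\Lambda^ew_0$ is orthogonal to $\mathcal W$, and its inner product with each $\Lambda^jw_s$ tends to zero. For $s=0$, this follows from parity when $e+j$ is odd, and from (4.1) when $e+j$ is even. Its projection on the space in (A.1) therefore tends to zero. Since $x$ is bounded and $q_i-v_0\to0$, the result follows. □
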